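# A Short Proof of the Order 3/2 Estimates for a Parabolic Boundary Control Problem with Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann boundary control of the 1-d heat equation with constant control bounds and a desired final state in $H^2$. Only the control is discretized, by continuous piecewise linear functions. We give a short proof of Rösch's two error estimates of order $\sigma^{3/2}$. The first holds on uniform grids if a bound is strictly active at the final time. The second holds on graded grids, and we obtain it for every grading exponent $\gamma\ge2$ without a condition on the adjoint state. The proof rests on writing the optimal control as a difference of two increasing convex functions. It needs no information on the switching points, and the constants are explicit.

**Keywords:** *Linear-quadratic optimal control, heat equation, control constraints, error estimates, graded grids, differences of convex functions.*

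**MSC 2020:** Primary 49N10, secondary 49M25, 65M15

## 1. Introduction

Let $U=L^2(0,T)$ and $Y=L^2(0,1)$. Given $T,\nu>0$, real numbers $a<b$ and $y^o,y_d\in Y$, we study the problem

$$
(\mathrm P):\quad \min_{u\in C}\ J(u)=\tfrac12\|y(T,\cdot)-y_d\|_Y^2+\tfrac\nu2\|u\|_U^2,\qquad C=\{u\in U:\ a\le u\le b\ \text{a.e.}\},
$$

in which the state $y$ solves

$$
\begin{aligned}
y_t&=y_{xx}&&\text{in }(0,T)\times(0,1),\\
y(0,\cdot)&=y^o&&\text{in }(0,1),\\
y_x(\cdot,0)=0,\quad y_x(\cdot,1)&=u&&\text{in }(0,T).
\end{aligned}\tag{1.1}
$$

For a grid $0=t_0<\dots<t_n=T$, let $U_\sigma$ be the space of continuous functions that are affine between neighbouring nodes. Keeping the state equation exact, we arrive at the discrete problem

$$
(\mathrm P_\sigma):\quad \min_{u\in C_\sigma}J(u),\qquad C_\sigma=C\cap U_\sigma .
$$

The functional $J$ is continuous and strongly convex, so (P) and $(\mathrm P_\sigma)$ have unique solutions $\bar u$ and $u_\sigma$. We write $\sigma=T/n$, $h_i=t_i-t_{i-1}$ and $h=\max_i h_i$. The nodal interpolant of a continuous function $f$ is denoted by $If\in U_\sigma$.

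For $y_d\in H^2(0,1)$, Rösch [9] proved $\|\bar u-u_\sigma\|_U\le c\sigma^{3/2}$ in two situations. In the first, the grid is uniform and a bound is strictly active at $T$. In the second, the grid is graded towards $T$ with exponent $4$, and the adjoint state satisfies a nondegeneracy condition at $T$. His proof establishes Hölder and weighted second-derivative estimates for the adjoint state and uses the modified interpolant of Casas and Tröltzsch [4]. It then divides the grid intervals into three classes, and uses analyticity to bound the number of intervals near switching points.

Control of the cells near switching points is also central to related work. The abstract result of Rösch [10] assumes a Lipschitz continuous and piecewise $C^2$ solution. Becker and Vexler [2] and Meidner and Vexler [8] assume a bound on the total measure of these cells, and [8] works with the ordinary nodal interpolant, as we do. Apel, Mateos, Pfefferer and Rösch [1] use the modified interpolant and assume finitely many kinks.

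Here these cells are neither counted nor measured. The boundary value of the adjoint state is a series of exponentials. Sorting its terms by sign makes it a difference of two increasing convex functions, and projection onto $[a,b]$ preserves this form. An elementary $L^1$ interpolation bound for convex functions then deals with the kinks and with the singularity at $T$ at once, on an arbitrary grid. Both theorems follow by inserting the nodes.

Several ingredients are classical. Lemma 2.1 is an energy form of Falk's estimate [5]. The observation that both factors of the consistency term are small near a free boundary is familiar from Brezzi, Hager and Raviart [3]. The stability of differences of convex functions under maxima can be found in Hartman [6], and a related regularity result for truncations in Savaré [11]. The Fourier expansion and the decay of its coefficients are used in [9] as well. Our contribution is the way these are combined through Lemmas 3.1 and 3.2. Apart from the solvability of the heat equation, no result from the literature is used.

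Section 2 gives the optimality condition and the two theorems. Section 3 contains two auxiliary lemmas, and Section 4 the proofs of the theorems. For numerical tests we refer to [9, Section 5].

## 2. Optimality conditions

Let $V=H^1(0,1)$. For all $u\in U$ and $y^o\in Y$ there is exactly one $y\in L^2(0,T;V)\cap H^1(0,T;V^*)\subset C([0,T];Y)$ with $y(0)=y^o$ and

$$
\langle y_t,\varphi\rangle+(y_x,\varphi')_Y=u\,\varphi(1)\qquad\text{for all }\varphi\in V,\ \text{a.e. in }(0,T);
$$

see [7]. This is the weak solution of (1.1). We test with the orthonormal basis $\varphi_0=1$, $\varphi_k(x)=\sqrt2\cos k\pi x$ $(k\ge1)$ of $Y$, and put

$$
\lambda_k=k^2\pi^2,\qquad \psi_k(t)=\varphi_k(1)\,e^{-\lambda_k(T-t)}.
$$

Solving the resulting scalar differential equations gives

$$
(y(T),\varphi_k)_Y=e^{-\lambda_kT}(y^o,\varphi_k)_Y+(u,\psi_k)_U .\tag{2.1}
$$

Hence the linear part $S$ of the map $u\mapsto y(T)$ satisfies

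$$
Sw=\sum_{k\ge0}(w,\psi_k)_U\,\varphi_k,\qquad 
\|S\|^2\le\sum_{k\ge0}\|\psi_k\|_U^2\le T+\sum_{k\ge1}\lambda_k^{-1}=T+\tfrac16 .
$$

Let $\bar y$ be the optimal state. The adjoint state $\bar p$ solves $-\bar p_t=\bar p_{xx}$ with homogeneous Neumann conditions and $\bar p(T)=\bar y(T)-y_d$. Thus

$$
\bar p(t,x)=\sum_{k\ge0}r_k\,e^{-\lambda_k(T-t)}\varphi_k(x),\qquad r_k=(\bar y(T)-y_d,\varphi_k)_Y .\tag{2.2}
$$

We set

$$
q=-\frac1\nu\,\bar p(\cdot,1)=-\frac1\nu\sum_{k\ge0}r_k\psi_k .
$$

This series converges in $U$, because $\sum_k|r_k|\,\|\psi_k\|_U<\infty$. Comparing it with the series for $S$, we find

$$
(\bar y(T)-y_d,Sw)_Y=-\nu\,(q,w)_U\qquad\text{for all }w\in U.\tag{2.3}
$$

Let $\Pi$ be the projection of $\mathbb R$ onto $[a,b]$, and define

$$
E(u)=\|u-q\|_U^2-\|\bar u-q\|_U^2=\int_0^T(u-\bar u)(u+\bar u-2q)\,dt .
$$

**Lemma 2.1.** *We have $\bar u=\Pi q$ almost everywhere, and every $u\in C$ satisfies*

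$$
\nu\|u-\bar u\|_U^2\ \le\ 2\big(J(u)-J(\bar u)\big)\ \le\ \big(\nu+T+\tfrac16\big)E(u).\tag{2.4}
$$

**Proof.** Put $w=u-\bar u$. Expanding the squares and using (2.3), we get

$$
2\big(J(u)-J(\bar u)\big)=\nu E(u)+\|Sw\|_Y^2,\qquad E(u)=\|w\|_U^2+2(\bar u-q,w)_U .
$$

Apply these identities to $\bar u+\varepsilon w\in C$ and let $\varepsilon\downarrow0$. The optimality of $\bar u$ gives $(\bar u-q,w)_U\ge0$, so $\|w\|_U^2\le E(u)$. Both inequalities in (2.4) follow. Finally, $|\Pi q-q|\le|\bar u-q|$ almost everywhere. Thus $E(\Pi q)\le0$, and (2.4) gives $\Pi q=\bar u$. ∎

From now on we make the same regularity assumption as in [9].

**Assumption (A):** $y_d\in H^2(0,1)$.

Under this assumption $\bar p$ is continuous up to $t=T$ (Lemma 3.1), and we identify $\bar u$ with the continuous function $\Pi q$. The estimates involve two positive constants that depend only on the data:

$$
L=\frac1\nu\Big(\frac{\|y^o\|_Y}{T}+\|y_d''\|_Y+\sqrt2\,\big(\max\{|a|,|b|\}+|y_d'(0)|+|y_d'(1)|\big)\Big),
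\qquad
K=2L\sqrt{1+\frac{T+1/6}{\nu}} .
$$

**Theorem 2.1.** *Let* (A) *hold, and suppose that $-\bar p(T,1)/\nu\notin[a,b]$. Denote the distance of this number from $[a,b]$ by $\eta$, and put $\delta=\min\{T,\eta^2/L^2\}$. Then on the uniform grid $t_i=iT/n$, for every $n\ge1$,*

$$
\|\bar u-u_\sigma\|_U\le \frac{K}{\sqrt\delta}\,\sigma^{3/2}.
$$

**Theorem 2.2.** *Let* (A) *hold and let $\gamma\ge2$. Then on the grid $t_i=T-T(1-i/n)^\gamma$, for every $n\ge1$,*

$$
\|\bar u-u_\sigma\|_U\le \frac{\gamma^{3/2}K}{2\sqrt T}\,\sigma^{3/2}.
$$

Theorem 2.1 is [9, Theorem 2.1] with an explicit constant. The case $\gamma=4$ of Theorem 2.2 contains [9, Theorem 2.2], whose hypothesis $-\bar p(T,1)/\nu\notin\{a,b\}$ is not needed.

## 3. Auxiliary results

The first lemma contains everything we need to know about the adjoint state.

**Lemma 3.1.** *Under Assumption* (A), *$\bar p$ is continuous on $[0,T]\times[0,1]$. Moreover, $q=q_+-q_-$ with continuous, nondecreasing, convex functions $q_\pm$ on $[0,T]$, whose sum $g=q_++q_-$ satisfies*

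$$
g(t)-g(s)\le L\big(\sqrt{T-s}-\sqrt{T-t}\big)\qquad(0\le s\le t\le T).\tag{3.1}
$$

*In particular, the same bound holds for the increments of $q_+$ and $q_-$, and for $|q(t)-q(s)|$.*

**Proof.** Let $k\ge1$. Since $\lambda_ke^{-\lambda_kT}\le1/T$ and $\lambda_k\|\psi_k\|_{L^1(0,T)}\le\sqrt2$, formula (2.1) gives

$$
\lambda_k|(\bar y(T),\varphi_k)_Y|\le \|y^o\|_Y/T+\sqrt2\max\{|a|,|b|\}.
$$

Two integrations by parts give

$$
\lambda_k(y_d,\varphi_k)_Y=y_d'(1)\varphi_k(1)-y_d'(0)\varphi_k(0)-(y_d'',\varphi_k)_Y .
$$

Together these show $\lambda_k|r_k|\le\nu L$. So the series (2.2) converges uniformly, and $\bar p$ is continuous. Furthermore,

$$
q(t)=\sum_{k\ge0}c_k\,e^{-\lambda_k(T-t)},\qquad c_k=-\frac{r_k\varphi_k(1)}{\nu},\qquad\lambda_k|c_k|\le\sqrt2\,L .
$$

Define

$$
q_\pm(t)=\sum_{k\ge0}\max\{\pm c_k,0\}\,e^{-\lambda_k(T-t)} .
$$

These are uniformly convergent sums of continuous, nondecreasing, convex functions, and $q=q_+-q_-$. For $t<T$ we have

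$$
g'(t)\le\sqrt2\,L\sum_{k\ge1}e^{-k^2\pi^2(T-t)}\le\sqrt2\,L\int_0^\infty e^{-x^2\pi^2(T-t)}dx=\frac{L}{\sqrt{2\pi(T-t)}}\le\frac{L}{2\sqrt{T-t}} .
$$

Integration yields (3.1). ∎

The second lemma holds on any grid and assumes no differentiability.

**Lemma 3.2.** *Let $1\le m\le n$ and $\omega>0$. Let $f$ be continuous, nondecreasing and convex on $[0,T]$, with $f(t_i)-f(t_{i-1})\le\omega$ for $1\le i\le m$. Then*

$$
\int_0^{t_m}|If-f|\,dt\le h\,\omega .
$$

**Proof.** Let $d_i$ be the slope of $If$ on $[t_{i-1},t_i]$, and put $d_0=0$. Then $d_0\le d_1\le\dots\le d_m$. On $[t_{i-1},t_i]$ we have $f(t)\ge f(t_{i-1})+d_{i-1}(t-t_{i-1})$, by monotonicity for $i=1$ and by convexity for $i>1$. Therefore

$$
0\le If(t)-f(t)\le(d_i-d_{i-1})(t-t_{i-1})\qquad\text{on }[t_{i-1},t_i].
$$

For $i\le m$ we have $h_id_i\le\omega$, so $h_i\le\min\{h,\omega/x\}$ whenever $0<x\le d_i$. It follows that

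$$
\int_0^{t_m}|If-f|\,dt\le\frac12\sum_{i=1}^m h_i^2\,(d_i-d_{i-1})\le\frac12\int_0^\infty\min\{h,\omega/x\}^2\,dx=h\,\omega .\qquad∎
$$

## 4. Error estimates

Both theorems are special cases of one estimate.

**Lemma 4.1.** *Let* (A) *hold and let the grid be arbitrary. Choose $m\in\{1,\dots,n\}$ such that $\bar u$ is constant on $[t_m,T]$; the choice $m=n$ is always possible. Then*

$$
\|\bar u-u_\sigma\|_U\le K\sqrt h\,\rho,\qquad\text{where}\quad\rho=\max_{1\le i\le m}\big(\sqrt{T-t_{i-1}}-\sqrt{T-t_i}\big).
$$

**Proof.** Put $v=I\bar u\in C_\sigma$ and $\omega=L\rho$. Note that $v=\bar u$ on $[t_m,T]$. We estimate the two factors in

$$
E(v)=\int_0^{t_m}(v-\bar u)(v+\bar u-2q)\,dt .
$$

For the first factor, we use the identity

$$
\bar u=\Pi q=b+\max\{q,a\}-\max\{q,b\}=b+F_a-F_b,\qquad F_\alpha=\max\{q_+,\,q_-+\alpha\}.
$$

By Lemma 3.1, $F_a$ and $F_b$ are continuous, nondecreasing and convex, and they grow by at most $\omega$ on each of the first $m$ grid intervals. Applying Lemma 3.2 to both, we obtain

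$$
\int_0^{t_m}|v-\bar u|\,dt\le2h\omega .\tag{4.1}
$$

For the second factor, fix $i\le m$. By Lemma 3.1, $R=q([t_{i-1},t_i])$ is an interval of length at most $\omega$. If $R$ does not meet $[a,b]$, then $\bar u$ is constant on $[t_{i-1},t_i]$, and $v=\bar u$ there. If $R$ meets $[a,b]$, then $\Pi(R)\subset R$, so $q$, $\bar u$ and $v$ all map $[t_{i-1},t_i]$ into $R$. Consequently,

$$
|v+\bar u-2q|\le2\omega\qquad\text{wherever }v\ne\bar u .\tag{4.2}
$$

From (4.1) and (4.2) we get $E(v)\le4h\omega^2$. Since $J(u_\sigma)\le J(v)$, Lemma 2.1 gives

$$
\nu\|u_\sigma-\bar u\|_U^2\le2\big(J(v)-J(\bar u)\big)\le4\big(\nu+T+\tfrac16\big)\,h\,L^2\rho^2=\nu K^2h\rho^2 .\qquad∎
$$

**Proof of Theorem 2.1.** For $t\in[T-\delta,T]$, Lemma 3.1 gives $|q(t)-q(T)|\le L\sqrt\delta\le\eta$. Hence $\bar u=\Pi q$ is constant on this interval. Let $m\ge1$ be the smallest index with $t_m\ge T-\delta$. For $1\le i\le m$ we then have $T-t_{i-1}\ge\delta$, and so

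$$
\sqrt{T-t_{i-1}}-\sqrt{T-t_i}=\frac{\sigma}{\sqrt{T-t_{i-1}}+\sqrt{T-t_i}}\le\frac{\sigma}{\sqrt\delta}.
$$

Lemma 4.1 with $h=\sigma$ and $\rho\le\sigma/\sqrt\delta$ gives the estimate. ∎

**Proof of Theorem 2.2.** Take $m=n$. For $\beta\ge1$, the function $s\mapsto s^\beta$ has Lipschitz constant $\beta$ on $[0,1]$. Using this with $\beta=\gamma$ and with $\beta=\gamma/2$, we find

$$
h\le\frac{\gamma T}{n}=\gamma\sigma,\qquad\rho\le\frac{\gamma\sqrt T}{2n}=\frac{\gamma\sigma}{2\sqrt T}.
$$

Lemma 4.1 gives the estimate. ∎

**Remark.** Every grid satisfies $\rho\le\sqrt h$. Under Assumption (A) alone, Lemma 4.1 therefore yields $\|\bar u-u_\sigma\|_U\le Kh$. In particular, uniform grids give order $\sigma$ even if no bound is strictly active at $T$. The corresponding remark in [9, Section 4] states the order $\sigma^{1-\varepsilon}$.
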